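# Proof Complexity of the Kleene Star in Dynamic Logic of Propositional Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kleene star adds no expressive power to Dynamic Logic of Propositional Assignments (DL-PA). We study what it adds to proofs. On propositional tautologies, the standard Hilbert calculus of DL-PA is polynomially equivalent to the quantified propositional calculus $G$, while its star-free part is polynomially simulated by the first level $G_1$ of $G$. Removing the star from proofs in polynomial time would therefore collapse the Krajíček–Pudlák hierarchy. If two abstract programs and one global hypothesis are allowed, the gap is exponential and unconditional. It follows that PDL has an exponential speed-up over the modal logic K for derivations from global hypotheses. The converse operator gives a further speed-up. It is exponential in the presence of abstract programs, and superpolynomial in pure DL-PA unless NP = PSPACE.

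## 1 Introduction

Dynamic Logic of Propositional Assignments [10, 3] is obtained from Propositional Dynamic Logic (PDL) [9] by fixing the meaning of the atomic programs: each of them sets some variables to true or to false. For instance, $[{+}p\cup{-}p]\varphi$ says that $\varphi$ holds whichever value is given to $p$. One of the attractions of DL-PA is that every formula has an equivalent without the Kleene star. De Lima and Herzig [8] observed that the known translations nevertheless give poor theorem provers. They designed tableaux that work directly on the star-free and on the full language, and left the converse operator for future work.

Complexity classes cannot tell what direct reasoning with the star gains, since satisfiability is PSPACE-complete with and without it [10, 4]. Our aim is to answer this question by measuring proofs. We use the Hilbert calculus $\mathsf H$ formed by the principles that underlie those tableaux, namely the axioms of PDL and the reduction axioms for assignments. We compare it with the quantified propositional calculus $G$ and its fragments $G_1,G_2,\dots$ [17]. This hierarchy lies above extended Frege and is expected, but not known, to be strict [14]. We prove the following.

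- On propositional tautologies, $\mathsf H$ is polynomially equivalent to $G$, and its star-free part is polynomially simulated by $G_1$ (Theorems 1 and 3).
- With two abstract programs, there are star-free global hypotheses that have polynomial-size refutations using the star and only exponential-size refutations without it (Theorem 4). This needs no complexity assumption, and it transfers to PDL and K (Corollary 2).
- Converse shortens proofs exponentially when abstract programs are present (Theorem 5). In pure DL-PA it shortens them superpolynomially unless NP = PSPACE (Theorem 6).

One might expect $\mathsf H$ to simulate $G$ simply because DL-PA can express quantifiers. But the star-free language expresses them too. The obstacle is that no axiom says that two executions ending in the same valuation satisfy the same *modal* formulas. Indeed, unless NP = PSPACE, $\mathsf H$ has no polynomial-size proofs that assigning an irrelevant variable preserves truth. What the star provides is a short proof that one can *reach* a state from which such laws always hold. For a propositional conclusion, this is enough.

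Section 2 fixes the logic and the calculi. Section 3 treats the star-free fragment and Section 4 the full language. Section 5 gives the unconditional speed-up for the star, and Section 6 deals with converse. Section 7 discusses related work and open questions. The proofs are in the appendix.

## 2 Dynamic Logic of Propositional Assignments

### 2.1 Syntax

An *assignment* is a non-empty finite partial function from propositional variables to $\{\top,\bot\}$. We write ${+}p$ and ${-}p$ for the two assignments with domain $\{p\}$. We let $\alpha(p)=p$ when $p$ is outside the domain of $\alpha$. Formulas and programs are given by

$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\land\varphi\mid[\pi]\varphi,\qquad \pi::=\alpha\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*\mid\varphi?$$

where the atomic programs $\alpha$ are the assignments. The formula $\varphi\to\psi$ abbreviates $\neg(\varphi\land\neg\psi)$, and $\langle\pi\rangle\varphi$ abbreviates $\neg[\pi]\neg\varphi$. The other connectives are defined as usual. For tuples, $\vec\varphi=\vec\psi$ abbreviates $\bigwedge_k(\varphi_k\leftrightarrow\psi_k)$. Length counts symbols, with no sharing of subexpressions.

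We use two extensions, and always say when we do. The first adds two *abstract* atomic programs $a$ and $b$. The second adds an atomic program $\alpha^-$, the *converse* of $\alpha$, for every atomic $\alpha$, with $(\alpha^-)^-=\alpha$.

### 2.2 Semantics

A valuation $V$ is a set of variables. An assignment $\alpha$ leads from $V$ to the updated valuation $V^\alpha$. The remaining constructs, including converse, are interpreted as in PDL. Abstract programs denote arbitrary relations.

We write $\mathrm{Th}(V)$ for the set of formulas true at $V$, reading $a$ and $b$ as empty if they are present.

Quantified Boolean formulas (QBFs) are built from variables with $\top,\neg,\land,\forall$. The translation $\widehat A$ of a QBF $A$ replaces each $\forall x$ by $[{+}x\cup{-}x]$. It is equivalent to $A$.

### 2.3 Existing Proof Methods

The calculus $\mathsf H$ consists of a Frege system for propositional logic, with modus ponens (MP) as its only rule, together with the following. In A1 and A2, $\alpha$ is an assignment.

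- **A1** $[\alpha]p\leftrightarrow\alpha(p)$
- **A2** $[\alpha]\neg\varphi\leftrightarrow\neg[\alpha]\varphi$
- **A3** $[\pi](\varphi\to\psi)\to([\pi]\varphi\to[\pi]\psi)$
- **A4** $[\psi?]\varphi\leftrightarrow(\psi\to\varphi)$
- **A5** $[\pi;\rho]\varphi\leftrightarrow[\pi][\rho]\varphi$
- **A6** $[\pi\cup\rho]\varphi\leftrightarrow[\pi]\varphi\land[\rho]\varphi$
- **A7** $[\pi^*]\varphi\leftrightarrow\varphi\land[\pi][\pi^*]\varphi$
- **Nec** From $\varphi$ infer $[\pi]\varphi$.
- **Ind** From $\psi\to[\pi]\psi$ infer $\psi\to[\pi^*]\psi$.

These are the principles of [8, Proposition 1] in their usual Hilbert form. Axiom A2 has to be restricted, as it fails for ${+}p\cup{-}p$. Without A1 and A2 we have a standard calculus for PDL [9].

The calculus $\mathsf H^{-*}$ is $\mathsf H$ restricted to star-free formulas. The calculus $\mathsf H^c$ is $\mathsf H$ in the language with converse, plus the axioms $\varphi\to[\alpha]\langle\alpha^-\rangle\varphi$ for atomic $\alpha$.

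A *derivation* may use hypotheses. They are global, meaning that all rules apply to them. A *proof* is a derivation without hypotheses. Lines may be reused, and the *size* of a derivation is the total length of its lines. We call a derivation *short* if it can be computed in polynomial time from the data under discussion.

We use freely the derived rule

**RK** From $\varphi_1\land\dots\land\varphi_k\to\psi$ infer $[\pi]\varphi_1\land\dots\land[\pi]\varphi_k\to[\pi]\psi$.

All derivations that we construct use A1 and A2 only through the following *frame formulas*, where $\alpha$ is an assignment and $q\notin\mathrm{dom}(\alpha)$:

$$\langle\alpha\rangle\top,\qquad[{+}p]p,\qquad[{-}p]\neg p,\qquad q\to[\alpha]q,\qquad\neg q\to[\alpha]\neg q.\tag{F}$$

These are the formulas used to embed DL-PA into PDL [3, 8].

The calculus $G$ [17] is the classical sequent calculus for QBFs, with cut. Its quantifier rules are

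$$\frac{A[B/x],\Gamma\Rightarrow\Delta}{\forall xA,\Gamma\Rightarrow\Delta}\qquad\qquad\frac{\Gamma\Rightarrow\Delta,A[y/x]}{\Gamma\Rightarrow\Delta,\forall xA}$$

where substitutions are capture-free and $y$ is not free in the conclusion. The fragment $G_i$ allows only $\Sigma^q_i\cup\Pi^q_i$ formulas.

One calculus *p-simulates* another *on tautologies* if every proof of a propositional formula in the second can be translated, in polynomial time, into a proof of the same formula in the first. Our upper bounds use Buss's theories of bounded arithmetic [5] through the following known result.

**Proposition 1 ([17, 18]; see [15, Ch. 9]).** Let $P$ be a propositional proof system, and consider the statement that every formula with a $P$-proof is a tautology.

1. If $S^2_2$ proves it, then $G_1$ p-simulates $P$ on tautologies.
2. If $U^1_2$ proves it, then $G$ p-simulates $P$ on tautologies.

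Item 1 is usually stated for $T^1_2$. The two versions agree because $S^2_2$ is $\forall\Sigma^b_2$-conservative over $T^1_2$ [7].

## 3 An Upper Bound for Star-Free DL-PA

In this section we bound the strength of $\mathsf H^{-*}$. The two lemmas also hold with abstract programs, and they give all our lower bounds. The language has no converse here.

A derivation is *normal* if it is star-free and uses A3 and Nec only for atomic programs.

**Lemma 1 (Normalization).** Every star-free derivation can be made normal in polynomial time.

**Definition 1 (Type).** A *type over $V$* is a set $T$ of formulas such that:

- $\top\in T$, and $p\in T$ iff $p\in V$;
- $\neg\varphi\in T$ iff $\varphi\notin T$;
- $\varphi\land\psi\in T$ iff $\varphi,\psi\in T$.

A type is determined by $V$ and by the formulas $[\pi]\varphi$ that it contains, and these can be chosen freely. It contains all instances of tautologies and is closed under MP. The set $\mathrm{Th}(V)$ is a type, but a type may well be wrong about modal formulas. The next lemma says that a state can be placed in front of such unreliable successors without violating the axioms.

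**Lemma 2 (Root).** Let $V$ be a valuation. For each atomic program $\alpha$, let $S_\alpha$ be a set of formulas closed under MP, which is a type over $V^\alpha$ if $\alpha$ is an assignment. There is a type $R$ over $V$, called the *root* of these data, with the following properties.

1. $[\alpha]\varphi\in R$ iff $\varphi\in S_\alpha$. Moreover, $R$ contains all instances of A4–A7.
2. Let $\theta_1,\dots,\theta_s$ be a normal derivation whose hypotheses are in $R$, and let $i<s$. If every $S_\alpha$ contains $\theta_1,\dots,\theta_i$, then $R$ contains $\theta_1,\dots,\theta_{i+1}$.
3. From an $\mathsf H$-proof $P$ alone one can compute, in polynomial time, a set $\Delta_P$ of theorems of $\mathsf H$ such that $R$ contains all lines of $P$ whenever every $S_\alpha$ contains $\Delta_P$.

By item 2, the soundness of a star-free proof can be shown without ever computing the truth value of a modal formula. It suffices to know that, over every valuation, *some* type contains the first $i$ lines. This argument fits into $S^2_2$.

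**Theorem 1 (Upper Bound).** $G_1$ p-simulates $\mathsf H^{-*}$ on tautologies.

## 4 The Strength of Full DL-PA

In this section we show that the star raises the strength of the calculus to that of $G$. We begin with some general tools.

Let $\mathcal A$ be a finite non-empty set of atomic programs, and let $U$ be their union. Put $\Box\varphi=[U^*]\varphi$ and $\Diamond\varphi=\neg\Box\neg\varphi$. An expression or derivation is *over $\mathcal A$* if all its atomic programs are in $\mathcal A$. Induction on $\pi$, using Ind for the star, gives short derivations for the rule

**Inv** From $\psi\to[\alpha]\psi$ for all $\alpha\in\mathcal A$, infer $\psi\to[\pi]\psi$ for any $\pi$ over $\mathcal A$.

By A6 and A7 we have $\Box\varphi\to\varphi$ and $\Box\varphi\to[\alpha]\Box\varphi$. Hence $\Box\varphi\to[\pi]\Box\varphi$ for $\pi$ over $\mathcal A$, and $\Box$ obeys the laws of S4. What is missing is the S5 axiom.

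**Definition 2 (Symmetric Derivation).** A derivation over $\mathcal A$ is *symmetric* if all its hypotheses have the form $\Diamond\chi\to\Box\Diamond\chi$.

**Lemma 3 (Symmetry).** A symmetric derivation of $\varphi$ yields a short $\mathsf H$-proof of $\Diamond\Box\varphi$. If $\mathcal A$ is closed under converse, it yields a short $\mathsf H^c$-proof of $\varphi$.

Call $\psi$ *rigid* if $\psi\to\Box\psi$ and $\neg\psi\to\Box\neg\psi$ have short derivations. Rigid formulas and their negations are preserved by all programs over $\mathcal A$. Boolean combinations of rigid formulas are rigid. In a symmetric derivation, every formula $\Diamond\chi$ is rigid, so such formulas can serve as global constants. We need long sequences of constants, each depending on the earlier ones.

**Definition 3 (Query Circuit).** A *query circuit* is a sequence of new symbols $e_1,\dots,e_g$, called gates. Each $e_i$ comes with a formula $\theta_i$ and a list $L_i$ of pairs $(\gamma,\ell)$. Here $\gamma$ is a propositional formula, and $\ell$ is a literal $e_j$ or $\neg e_j$ with $j<i$. Gates do not occur in the formulas $\theta_i$ and $\gamma$.

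Given formulas $\mu_1,\dots,\mu_g$, we write $\ell^\mu$ for $\mu_j$ if $\ell=e_j$, and for $\neg\mu_j$ if $\ell=\neg e_j$.

**Lemma 4 (Circuits).** Let a query circuit be given. Let $r_1,\dots,r_d$ be variables not occurring in it, with $2^d>2g$. Suppose that $\mathcal A$ contains all ${\pm}r_j$ and the atomic programs of all $\theta_i$. One can compute in polynomial time formulas $\mu_1,\dots,\mu_g$, each of the form $\Diamond\chi$, and symmetric derivations of

$$\mu_i\leftrightarrow\Diamond\Big(\theta_i\land\bigwedge_{(\gamma,\ell)\in L_i}(\gamma\to\ell^\mu)\Big)\qquad(1\le i\le g).$$

Unfolding these equivalences would give formulas of exponential length. We instead encode the whole circuit in one formula, and use $r_1,\dots,r_d$ to select a gate.

**Example 1.** A gate with $\theta=\top$ and the empty list computes $\top$. With the list $(\top,\ell),(\top,\ell')$ it computes the conjunction of $\ell$ and $\ell'$, by rigidity. So query circuits include Boolean circuits. A gate with arbitrary $\theta$ and the pairs $(x_k,\ell_k),(\neg x_k,\bar\ell_k)$, where $\bar\ell$ is the complement of $\ell$, computes $\Diamond(\theta\land\vec x=\vec\ell^{\,\mu})$.

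**Lemma 5 (Witnesses).** Let $x_1,\dots,x_n$ be variables and $w_1,\dots,w_n$ rigid formulas. From the equivalences

$$w_k\leftrightarrow\Diamond(\theta\land x_k\land\vec x_{<k}=\vec w_{<k})\qquad(1\le k\le n)$$

there is a short derivation of $\Diamond\theta\to\Diamond(\theta\land\vec x=\vec w)$.

By Example 1, such *witnesses for $\theta$* are supplied by $n$ gates.

We can now simulate $G$. The idea is to treat $\Diamond(\widehat A\land\vec x=\vec u)$, for rigid $\vec u$, as an entry in a truth table for $A$. These entries satisfy the usual tableau conditions, and the soundness of a $G$-proof follows from those conditions.

**Theorem 2 (Simulation).** From a $G$-proof of a QBF $A$ one can compute in polynomial time:

1. an $\mathsf H$-proof of $\langle U^*\rangle[U^*]\widehat A$, where $U$ is the union of the assignments ${\pm}x$, and $x$ ranges over the variables of the given proof and some fresh variables, which may be chosen freely;
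2. an $\mathsf H^c$-proof of $\widehat A$.

**Theorem 3 (Equivalence).** $\mathsf H$ and $G$ p-simulate each other on tautologies.

Theorems 1 and 3 give the following.

**Corollary 1.** If $\mathsf H^{-*}$ p-simulates $\mathsf H$ on tautologies, then $G_1$ p-simulates $G$, and hence every $G_i$, on tautologies.

## 5 An Exponential Speed-up by the Kleene Star

In this section the language contains the abstract programs $a$ and $b$. We use the modal clique-colouring formulas of Hrubeš [11].

Let $k=\lfloor\sqrt m\rfloor$. A graph on $m$ vertices is identified with a set of variables $p_{uv}=p_{vu}$, where $u\ne v$. With $i,i'$ ranging from $1$ to $k+1$ and $j$ from $1$ to $k$, put

$$\begin{aligned}
\mathit{Cl}(\vec p,\vec q)&=\bigwedge_i\bigvee_u q_{iu}\ \land\bigwedge_{i\ne i',\,u}\neg(q_{iu}\land q_{i'u})\ \land\bigwedge_{i\ne i',\,u\ne v}(q_{iu}\land q_{i'v}\to p_{uv}),\\
\mathit{Col}&=\bigwedge_u\bigvee_j c_{uj}\ \land\bigwedge_{u\ne v,\,j}\neg(p_{uv}\land c_{uj}\land c_{vj}),\\
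\beta_m&=\mathit{Cl}([a]\vec p,\vec q)\land\langle a\rangle\mathit{Col}.
\end{aligned}$$

Here $[a]\vec p$ is the tuple of the formulas $[a]p_{uv}$. Thus $\beta_m$ says that the edges common to all $a$-successors contain a $(k+1)$-clique, while some $a$-successor is $k$-colourable. It is unsatisfiable.

**Proposition 2 ([1]).** Every monotone circuit that accepts all graphs on $m$ vertices with a $(k+1)$-clique, and rejects all $k$-colourable ones, has size $2^{\Omega(m^{1/4})}$.

**Theorem 4 (Speed-up by Star).** In the language with abstract programs, $\bot$ has an $\mathsf H$-derivation of size polynomial in $m$ from the hypothesis $\langle b\rangle\beta_m$. It also has star-free derivations from this hypothesis, but all of them have size $2^{\Omega(m^{1/4})}$.

The short derivation uses witnesses to name the clique by rigid formulas, which can then be carried along $a$. The lower bound cannot appeal to a model of the hypothesis, because there is none. It builds types satisfying longer and longer initial segments of the derivation.

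## 6 A Further Speed-up by Converse

Converse adds no expressive power to pure DL-PA. For example, $({+}p)^-$ is equivalent to $p?;({+}p\cup{-}p)$. By Lemma 3, however, it removes the prefix $\Diamond\Box$ that $\mathsf H$ has to leave in front of its conclusions. This makes a real difference.

**Theorem 5 (Speed-up by Converse).** In the language with abstract programs, $\neg\beta_m$ has an $\mathsf H^c$-proof of size polynomial in $m$. It also has $\mathsf H$-proofs, but all of them have size $2^{\Omega(m^{1/4})}$.

Assignments can be traded for frame formulas, so both speed-ups already occur in ordinary PDL.

**Corollary 2.** There are sets $\Gamma_m,\Gamma'_m$ of formulas of multimodal K, and formulas $\varphi_m$ of multimodal K, all of size polynomial in $m$, with the following properties for the Hilbert calculi with global hypotheses.

1. $\bot$ has polynomial-size derivations from $\Gamma_m$ in PDL. Its shortest derivations from $\Gamma_m$ in K have size $2^{\Omega(m^{1/4})}$.
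2. $\varphi_m$ has polynomial-size derivations from $\Gamma'_m$ in PDL with converse. Its shortest derivations from $\Gamma'_m$ in PDL have size $2^{\Omega(m^{1/4})}$.

We return to pure DL-PA. For a closed QBF $A$ and a variable $p$ not occurring in it, let

$$B_A=(A\to\forall p\,A)\land(\neg A\to\forall p\,\neg A).$$

**Theorem 6 (Irrelevant Assignments).** The formulas $B_A$ have short $G$-proofs, and the formulas $\widehat{B_A}$ have short $\mathsf H^c$-proofs. If the formulas $\widehat{B_A}$ have polynomial-size $\mathsf H$-proofs, then NP = PSPACE.

So, unless NP = PSPACE, the prefix in Theorem 2.1 cannot be dropped, and Theorem 3 does not extend from tautologies to QBFs.

## 7 Discussion and Conclusion

We have determined the strength of the Hilbert calculus of DL-PA on tautologies, and bounded that of its star-free part. In pure DL-PA we do not separate the two unconditionally. Such a separation on tautologies would give a superpolynomial lower bound for Frege systems, since $\mathsf H^{-*}$ contains one. The unconditional results need abstract programs, and Theorem 4 also needs a global hypothesis.

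*Comparisons.* Exponential lower bounds for modal Hilbert calculi, and the method of extracting a monotone circuit from a proof, are due to Hrubeš [11]. Jeřábek [12] showed that the substitution rule gives an exponential speed-up in transitive logics of unbounded branching. Our speed-ups use no substitution rule. They come from the standard axioms for one additional connective. Theorem 6 follows the pattern of Jeřábek's conditional separations for logics of bounded branching [13].

Several other ingredients have known sources. Lemma 2 is a disjunction-property construction in the style of [11, 13], extended to regular programs by partial derivatives [2]. The first half of Lemma 3 is a polynomial-time form of Matsumoto's reduction of S5 to S4 [19]. Lemma 4 adapts the single-occurrence technique of [21]. The removal of substitution in the proof of Theorem 2 follows the simulation of substitution Frege by extended Frege, due to Dowd and to Krajíček and Pudlák [16]; see [12] for modal versions.

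Other characterizations of levels of $G$ use the dominance rule of SAT proof logging [14] and implicit proofs [20]. We know of no earlier one by a dynamic logic.

*The Star-Free Fragment.* We do not know whether Theorem 1 is tight. A natural next case is the extension proposed in [8], where variables are assigned the values of formulas. Our results do not cover it.

*Tableaux.* Our statements concern Hilbert calculi. It would be useful to know which restricted cuts let the tableaux of [8] reach the strength of $G$. Theorem 6 suggests that a prover should also be able to identify labels that denote the same valuation.

## References

1. N. Alon, R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
2. V. Antimirov. Partial derivatives of regular expressions and finite automaton constructions. *Theoret. Comput. Sci.* 155, 1996.
3. P. Balbiani, A. Herzig, N. Troquard. Dynamic logic of propositional assignments: a well-behaved variant of PDL. *LICS*, 2013.
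4. P. Balbiani, A. Herzig, F. Schwarzentruber, N. Troquard. DL-PA and DCL-PC: model checking and satisfiability problem are indeed in PSPACE. arXiv:1411.7825, 2014.
5. S. Buss. *Bounded Arithmetic*. Bibliopolis, 1986.
6. S. Buss. Polynomial size proofs of the propositional pigeonhole principle. *J. Symb. Logic* 52, 1987.
7. S. Buss. Axiomatizations and conservation results for fragments of bounded arithmetic. *Contemp. Math.* 106, 1990.
8. T. de Lima, A. Herzig. Tableaux for Dynamic Logic of Propositional Assignments. arXiv:1406.2161, 2014.
9. D. Harel, D. Kozen, J. Tiuryn. *Dynamic Logic*. MIT Press, 2000.
10. A. Herzig, E. Lorini, F. Moisan, N. Troquard. A dynamic logic of normative systems. *IJCAI*, 2011.
11. P. Hrubeš. On lengths of proofs in non-classical logics. *Ann. Pure Appl. Logic* 157, 2009.
12. E. Jeřábek. Substitution Frege and extended Frege proof systems in non-classical logics. *Ann. Pure Appl. Logic* 159, 2009.
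13. E. Jeřábek. On the proof complexity of logics of bounded branching. arXiv:2004.11282, 2020.
14. L. A. Kołodziejczyk, N. Thapen. The strength of the dominance rule. arXiv:2406.13657, 2024.
15. J. Krajíček. *Bounded Arithmetic, Propositional Logic, and Complexity Theory*. Cambridge University Press, 1995.
16. J. Krajíček, P. Pudlák. Propositional proof systems, the consistency of first order theories and the complexity of computations. *J. Symb. Logic* 54, 1989.
17. J. Krajíček, P. Pudlák. Quantified propositional calculi and fragments of bounded arithmetic. *Z. Math. Logik Grundlag. Math.* 36, 1990.
18. J. Krajíček, G. Takeuti. On bounded $\Sigma^1_1$ polynomial induction. In *Feasible Mathematics*, Birkhäuser, 1990.
19. K. Matsumoto. Reduction theorem in Lewis's sentential calculi. *Math. Japonica* 3, 1955.
20. P. Pudlák, N. Thapen. Quantified propositional calculi and narrow implicit proofs. arXiv:2606.10535, 2026.
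21. L. Stockmeyer, A. Meyer. Word problems requiring exponential time. *STOC*, 1973.

## A Proofs

### Lemma 1 (Normalization)

Both A3 and Nec follow from RK with at most two antecedents. We derive this rule by induction on the star-free program.

- For an atomic program, use Nec and A3.
- For a test, use A4.
- For $\pi;\rho$, apply the rule for $\rho$, then the rule for $\pi$, and use A5.
- For $\pi\cup\rho$, apply both rules to the premise and use A6.

Each occurrence of a subprogram is visited once, and all lines have polynomial length. ∎

### Lemma 2 (Root)

For a sequence of programs $\kappa=\rho_1\dots\rho_j$, possibly empty, let $[\kappa]\varphi=[\rho_1]\dots[\rho_j]\varphi$. For a set $D$ of pairs $(\alpha,\kappa)$, let $D\cdot\rho=\{(\alpha,\kappa\rho):(\alpha,\kappa)\in D\}$.

We define $R$ by structural recursion, together with a truth value $o(\pi)$ and a set $D(\pi)$ for each program. Intuitively, $o(\pi)$ says that $\pi$ can stop without an atomic step, and $D(\pi)$ lists the possible first steps with their continuations.

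| Program | $o$ | $D$ |
|---|---|---|
| $\alpha$ | false | $\{(\alpha,())\}$ |
| $\psi?$ | $\psi\in R$ | $\emptyset$ |
| $\pi\cup\rho$ | $o(\pi)$ or $o(\rho)$ | $D(\pi)\cup D(\rho)$ |
| $\pi;\rho$ | $o(\pi)$ and $o(\rho)$ | $D(\pi)\cdot\rho$, together with $D(\rho)$ if $o(\pi)$ |
| $\pi^*$ | true | $D(\pi)\cdot\pi^*$ |

Variables and Boolean connectives are treated as in Definition 1. We put $[\pi]\varphi\in R$ iff

- $o(\pi)$ implies $\varphi\in R$, and
- $[\kappa]\varphi\in S_\alpha$ for every $(\alpha,\kappa)\in D(\pi)$.

*Item 1.* The claims about $[\alpha]\varphi$, A4, A5 and A6 follow by unfolding the definition. For A7, let $X$ be the condition that $[\kappa][\pi^*]\varphi\in S_\alpha$ for all $(\alpha,\kappa)\in D(\pi)$. The left side is in $R$ iff $\varphi\in R$ and $X$ holds. The right side is in $R$ iff, in addition, $o(\pi)$ implies that the left side is in $R$. These conditions are equivalent.

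It follows from item 1 and the assumptions on $S_\alpha$ that $R$ also contains A1, A2, and A3 for atomic programs.

*Item 2.* Use induction on the line. Axioms and hypotheses are in $R$, and $R$ is closed under MP. A line $[\alpha]\theta_j$ obtained by Nec has $j\le i$, so $\theta_j\in S_\alpha$.

*Item 3.* Let $d(\pi)$ be the set of the sequences $\kappa$ that occur in $D(\pi)$ when the condition "if $o(\pi)$" is dropped from the table. It has at most one element for each occurrence of an atomic program in $\pi$, and its elements have polynomial length. Let $\Delta_P$ contain the following theorems, for all $\kappa\in d(\pi)$:

- $[\kappa](\varphi\to\psi)\to([\kappa]\varphi\to[\kappa]\psi)$, for each instance of A3 in $P$ with program $\pi$ and formulas $\varphi,\psi$;
- $[\kappa]\theta$, for each line $[\pi]\theta$ obtained by Nec;
- $[\kappa]\psi\to[\kappa][\pi^*]\psi$, for each line $\psi\to[\pi^*]\psi$ obtained by Ind.

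Use induction on the line again. For A3, apply MP in $R$ and in each $S_\alpha$. For Nec, we have $\theta\in R$ and $[\kappa]\theta\in S_\alpha$.

For Ind, suppose $\psi\in R$. The premise gives $[\pi]\psi\in R$. So for every $(\alpha,\kappa)\in D(\pi)$ we have $[\kappa]\psi\in S_\alpha$, and hence $[\kappa][\pi^*]\psi\in S_\alpha$. Therefore $[\pi^*]\psi\in R$. ∎

### Theorem 1 (Upper Bound)

By Lemma 1 and Proposition 1, it suffices to prove in $S^2_2$ that a normal proof $\theta_1,\dots,\theta_s$ of a propositional formula $\tau$ is sound.

Let $C$ be the set of subformulas of the lines, including those inside tests. Valuations are restricted to the variables of the proof. We code a type by its valuation and a set of formulas $[\pi]\varphi\in C$, all other such formulas being absent from the type. Codes have polynomial length, and membership is decidable in polynomial time. Consider the $\Pi^b_2$ statement

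> $I(i)$: over every valuation there is a coded type containing $\theta_1,\dots,\theta_i$.

Clearly $I(0)$ holds. Assume $I(i)$ with $i<s$, and fix $V$. By sharply bounded collection, there is a list of coded types $S_\alpha$ over $V^\alpha$ containing $\theta_1,\dots,\theta_i$, one for each assignment $\alpha$ in the proof.

The recursion of Lemma 2 computes $R\cap C$ in polynomial time, and thus gives a coded type that agrees with $R$ on $C$. The verification of Lemma 2.2 uses only length induction on polynomial-time predicates. So this type contains $\theta_1,\dots,\theta_{i+1}$, and $I(i+1)$ holds.

Length induction for $\Pi^b_2$ formulas is available in $S^2_2$ and gives $I(s)$. A type over $V$ contains the propositional formula $\tau$ only if $V$ satisfies it. Hence $\tau$ is a tautology. ∎

### Lemma 3 (Symmetry)

Let $\delta$ be the conjunction of the hypotheses $\delta_1,\dots,\delta_h$. We first prove $\Box\delta\to\theta$ for every line $\theta$. Axioms, hypotheses and MP are immediate.

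For Nec, use RK and $\Box\delta\to[\pi]\Box\delta$. For Ind, the translated premise gives $\Box\delta\land\psi\to[\pi](\Box\delta\land\psi)$. Apply Ind to this formula, and then RK.

We obtain $\Box\delta\to\varphi$. By S4 reasoning, $\Diamond\Box\delta\to\Diamond\Box\varphi$ follows. It remains to prove $\Diamond\Box\delta$.

Let $\delta_i$ be $\Diamond\chi\to\Box\Diamond\chi$. In S4, each of $\Box\Diamond\chi$ and $\Box\neg\chi$ implies $\Box\delta_i$. Since $\Box\Diamond\chi\lor\Diamond\Box\neg\chi$ holds, we get $\Diamond\Box\delta_i$.

Now suppose that $\Diamond\Box\xi$ and $\Diamond\Box\xi'$ have been proved. Nec gives $\Box\Diamond\Box\xi'$. We then obtain, in turn,

$$\Diamond(\Box\xi\land\Diamond\Box\xi'),\qquad\Diamond\Diamond(\Box\xi\land\Box\xi'),\qquad\Diamond\Box(\xi\land\xi').$$

Repeating this step gives $\Diamond\Box\delta$.

For the second claim, let $\alpha\in\mathcal A$. The converse axiom gives $\Diamond\chi\to[\alpha]\langle\alpha^-\rangle\Diamond\chi$. As $\alpha^-\in\mathcal A$, we also have $\langle\alpha^-\rangle\Diamond\chi\to\Diamond\chi$. Hence $\Diamond\chi\to[\alpha]\Diamond\chi$, and Inv proves the hypothesis $\Diamond\chi\to\Box\Diamond\chi$. ∎

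### Lemma 4 (Circuits)

A *selector* is one of the $2g$ literals or an extra symbol $\#$. Give distinct selectors distinct codes in $\{\top,\bot\}^d$. Let $\mathit{is}(c)$ say that $\vec r$ holds the code of $c$. Let $\mathit{set}(c)$ be the sequence of $d$ assignments that writes this code.

The frame formulas give $[\mathit{set}(c)]\mathit{is}(c)$ and $\langle\mathit{set}(c)\rangle\top$. Let $\chi$ be a Boolean combination of rigid formulas and of variables other than $\vec r$. Then $\mathit{set}(c)$ provably preserves both $\chi$ and $\neg\chi$. So we have the rule

$$\text{from }\mathit{is}(c)\to(M\leftrightarrow\chi)\text{ infer }[\mathit{set}(c)]M\leftrightarrow\chi\text{ and }\langle\mathit{set}(c)\rangle M\leftrightarrow\chi.\tag{$*$}$$

Write $c\triangleright\pi$ for $(\mathit{is}(c)?;\pi)\cup(\neg\mathit{is}(c))?$. The formula $[c\triangleright\pi]M$ is provably equivalent to $[\pi]M$ under $\mathit{is}(c)$, and to $M$ under $\neg\mathit{is}(c)$. The same holds for diamonds. Define

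$$\lambda_i=U^*;\theta_i?;\mathit{set}(\#),\qquad\nu_i=\bigcup_{(\gamma,\ell)\in L_i}\gamma?;\mathit{set}(\ell),\qquad\bar\nu_i=\bigcup_{(\gamma,\ell)\in L_i}\gamma?;\mathit{set}(\bar\ell),$$

where an empty union is $\bot?$. Put $M_0=\top$ and

$$\begin{aligned}
N_i&=[\#\triangleright\nu_i]M_{i-1},&N_i'&=\langle e_i\triangleright\lambda_i\rangle N_i,\\
N_i''&=\langle\#\triangleright\bar\nu_i\rangle N_i',&M_i&=[(\neg e_i)\triangleright\lambda_i]N_i'',\\
\mu_i&=\Diamond(\theta_i\land\langle\mathit{set}(\#)\rangle N_i).
\end{aligned}$$

The formula $M_{i-1}$ occurs just once in $M_i$, so all these formulas have polynomial length. We take the hypotheses $\mu_i\to\Box\mu_i$, which make the $\mu_i$ rigid. Let $\chi_i=\bigwedge_{(\gamma,\ell)\in L_i}(\gamma\to\ell^\mu)$.

By induction on $i$, we derive the required equivalence for $\mu_i$ together with

$$\mathit{is}(\ell)\to(M_i\leftrightarrow\ell^\mu)\qquad\text{for all literals }\ell\text{ of index at most }i.$$

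Let $\ell$ have index less than $i$. Under $\mathit{is}(\ell)$, each of $N_i,N_i',N_i'',M_i$ is equivalent to $M_{i-1}$, and hence to $\ell^\mu$. By $(*)$, it follows that

$$[\nu_i]M_{i-1}\leftrightarrow\chi_i,\qquad\langle\bar\nu_i\rangle N_i'\leftrightarrow\neg\chi_i.$$

Thus, under $\mathit{is}(\#)$, the formula $N_i$ is equivalent to $\chi_i$ and $N_i''$ is equivalent to $\neg\chi_i$. Applying $(*)$ again gives

$$\mu_i\leftrightarrow\Diamond(\theta_i\land\chi_i),\qquad[\lambda_i]N_i''\leftrightarrow\Box(\theta_i\to\neg\chi_i).$$

The first of these is the required equivalence. Under $\mathit{is}(e_i)$, the formula $M_i$ is equivalent to $\langle\lambda_i\rangle N_i$, hence to $\mu_i$. Under $\mathit{is}(\neg e_i)$, it is equivalent to $[\lambda_i]N_i''$, hence to $\neg\mu_i$.

Each stage adds polynomially many lines of polynomial length. ∎

### Lemma 5 (Witnesses)

Let $\xi_k=\theta\land\vec x_{\le k}=\vec w_{\le k}$, with $\xi_0=\theta$. It suffices to derive $\Diamond\xi_{k-1}\to\Diamond\xi_k$.

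Under $w_k$ we have $\Diamond(\xi_{k-1}\land x_k)$ and $\Box w_k$, so $\Diamond\xi_k$ holds. Under $\neg w_k$ we have $\Box(\xi_{k-1}\to\neg x_k)$ and $\Box\neg w_k$, so $\Diamond\xi_{k-1}$ implies $\Diamond\xi_k$. ∎

### Theorem 2 (Simulation)

Call the proved formula $A_0$. Let $x_1,\dots,x_n$ be all the variables of the $G$-proof, and let $\mathcal F$ be the set of all subformulas occurring in it. We construct a short symmetric derivation of $\widehat{A_0}$. Both claims then follow from Lemma 3.

*Step 1: an auxiliary calculus.* Its formulas are Boolean combinations of new variables $z_1,\dots,z_n$ and atoms $\mathsf t_A(\vec v)$ and $\mathsf f_A(\vec v)$. Here $A\in\mathcal F$ and $v_k\in\{z_k,\top,\bot\}$. We write $\vec v^{\,k,c}$ for $\vec v$ with its $k$-th entry replaced by $c$. In this proof, $c$ and $c'$ range over $\{\top,\bot\}$.

The calculus has the Frege axioms, MP, and a *substitution rule*, which replaces one variable $z_k$ by $\top$ or by $\bot$ throughout a line. It also has the following *table axioms*, in which omitted arguments are $\vec v$:

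- **T0** $\mathsf t_A\lor\mathsf f_A$
- **T1** $\mathsf t_{x_k}\to v_k$, $\quad\mathsf f_{x_k}\to\neg v_k$, $\quad\neg\mathsf f_\top$
- **T2** $\mathsf t_{\neg A}\to\mathsf f_A$, $\quad\mathsf f_{\neg A}\to\mathsf t_A$
- **T3** $\mathsf t_{A\land B}\to\mathsf t_A\land\mathsf t_B$, $\quad\mathsf f_{A\land B}\to\mathsf f_A\lor\mathsf f_B$
- **T4** $\mathsf t_{\forall x_kA}\to\bigwedge_c\mathsf t_A(\vec v^{\,k,c})$, $\quad\mathsf f_{\forall x_kA}\to\bigvee_c\mathsf f_A(\vec v^{\,k,c})$

We give a short proof of $\neg\mathsf f_{A_0}(\vec z)$ in this calculus. From now on, omitted arguments are $\vec z$, and $\mathsf t_A^{k,c}$ means $\mathsf t_A(\vec z^{\,k,c})$. In each induction below, a step uses a constant number of earlier lines and of their substitution instances.

(a) For every $A\in\mathcal F$ we prove $\neg(\mathsf t_A\land\mathsf f_A)$, by induction on $A$ using T1–T4. For $\forall x_kB$, substitute both constants for $z_k$ in the line for $B$. With T0 we get $\mathsf f_A\leftrightarrow\neg\mathsf t_A$, and therefore the truth conditions

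$$\mathsf t_\top,\quad\mathsf t_{x_k}\leftrightarrow z_k,\quad\mathsf t_{\neg A}\leftrightarrow\neg\mathsf t_A,\quad\mathsf t_{A\land B}\leftrightarrow\mathsf t_A\land\mathsf t_B,\quad\mathsf t_{\forall x_kA}\leftrightarrow\bigwedge_c\mathsf t_A^{k,c}.$$

(b) If $x_k$ is not free in $A$, we prove $\mathsf t_A\leftrightarrow\mathsf t_A^{k,c}$, by induction on $A$. The atomic and Boolean cases follow from (a). For $A=\forall x_kB$, substituting $c$ for $z_k$ leaves the right side of the truth condition unchanged. For $A=\forall x_lB$ with $l\ne k$, substitute both constants for $z_l$ in the line for $B$, and use (a).

(c) For each quantifier inference involving $\forall x_kA$ and $A[B/x_k]$, we prove

$$(\mathsf t_B\leftrightarrow c)\to(\mathsf t_{A[B/x_k]}\leftrightarrow\mathsf t_A^{k,c}).$$

We prove this with $C$ in place of $A$, by induction on the subformula occurrences $C$ of $A$ that lie outside the scope of any quantifier on $x_k$ in $A$. For these, $C[B/x_k]\in\mathcal F$.

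If $x_k$ is not free in $C$, use (b). If $C$ is $x_k$, a negation or a conjunction, use (a). Otherwise $C=\forall x_lC'$, where $l\ne k$ and, since there is no capture, $x_l$ is not free in $B$. Substitute each constant $c'$ for $z_l$ in the line for $C'$. Replace $\mathsf t_B^{l,c'}$ by $\mathsf t_B$ using (b), and conclude by (a).

(d) For each sequent $\Gamma\Rightarrow\Delta$ of the $G$-proof, we prove $\bigwedge_{C\in\Gamma}\mathsf t_C\to\bigvee_{C\in\Delta}\mathsf t_C$. Initial sequents, structural rules, cut and the Boolean rules need only propositional reasoning from (a).

For the left quantifier rule, (a), (c) and a case distinction on $\mathsf t_B$ give $\mathsf t_{\forall x_kA}\to\mathsf t_{A[B/x_k]}$.

For the right rule with eigenvariable $x_l$, the premise and (c) give

$$(z_l\leftrightarrow c)\land\bigwedge_{C\in\Gamma}\mathsf t_C\ \to\ \bigvee_{C\in\Delta}\mathsf t_C\lor\mathsf t_A^{k,c}.$$

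Substitute $c$ for $z_l$. By (b), the atoms for $\Gamma$ and $\Delta$ are equivalent to what they were before. So is the last atom: either $l=k$, or $x_l$ is not free in $A$ and we use (b) with $c$ substituted for $z_k$. Doing this for both $c$ and applying (a) gives the conclusion.

The last sequent gives $\mathsf t_{A_0}$. So we have a short proof $\eta_1,\dots,\eta_s$ with $\eta_s=\neg\mathsf f_{A_0}(\vec z)$.

*Step 2: interpretation in DL-PA.* Let $\mathcal A$ consist of all ${\pm}x_k$ and of the assignments ${\pm}r_j$ required by Lemma 4 for the circuit of Step 3. For the second claim of the theorem, add their converses.

Let $\vec u$ be a tuple of rigid formulas. Define $\eta(\vec u)$ by replacing each $z_k$ by $u_k$ in $\eta$, and reading

$$\mathsf t_A(\vec v)\text{ as }\Diamond(\widehat A\land\vec x=\vec v),\qquad\mathsf f_A(\vec v)\text{ as }\Diamond(\neg\widehat A\land\vec x=\vec v).$$

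Every table axiom then has a short symmetric derivation.

For T0 it suffices to derive $\Diamond(\vec x=\vec v)$. Distinguish cases on the rigid formula $v_k$ and use ${+}x_k$ or ${-}x_k$ accordingly. This gives $\vec x_{<k}=\vec v_{<k}\to\Diamond(\vec x_{\le k}=\vec v_{\le k})$. Chain these implications.

Axioms T1–T3 follow by normal modal reasoning and rigidity.

For T4, let $\alpha_c$ assign $c$ to $x_k$. By (F) and rigidity we have $\vec x=\vec v\to[\alpha_c](\vec x=\vec v^{\,k,c})$. With A6 and $\langle\alpha_c\rangle\top$, this gives

$$\begin{aligned}
\widehat{\forall x_kA}\land\vec x=\vec v&\ \to\ \bigwedge_c\langle\alpha_c\rangle(\widehat A\land\vec x=\vec v^{\,k,c}),\\
\neg\widehat{\forall x_kA}\land\vec x=\vec v&\ \to\ \bigvee_c\langle\alpha_c\rangle(\neg\widehat A\land\vec x=\vec v^{\,k,c}).
\end{aligned}$$

Now use $\Diamond\langle\alpha_c\rangle\psi\to\Diamond\psi$.

If $\vec u$ and $\vec u'$ are rigid, then so is $\vec u=\vec u'$, and it can be moved under $\Diamond$. Hence we also have short derivations of

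$$\vec u=\vec u'\to(\eta(\vec u)\leftrightarrow\eta(\vec u')).\tag{$**$}$$

*Step 3: removing substitution.* We define tuples $\vec u_s,\dots,\vec u_0$ of rigid formulas, in this order. Let $\vec u_s$ consist of witnesses for $\neg\widehat{A_0}$ and the variables $\vec x$.

If $\eta_i$ is not obtained by substitution, let $\vec u_{i-1}=\vec u_i$. Suppose that $\eta_i$ is obtained from $\eta_j$, with $j<i$, by substituting $c$ for $z_k$. Then $\vec u_{i-1}$ differs from $\vec u_i$ only in its $k$-th entry, which is to satisfy

$$u_{i-1,k}\leftrightarrow(\eta_i(\vec u_i)\land u_{i,k})\lor(\neg\eta_i(\vec u_i)\land c).$$

By Example 1, all these requirements are expressed by one query circuit of polynomial size. It has the witness gates and, for each substitution step, a gate for each atom of $\eta_i$ and Boolean gates for the rest. Lemma 4 supplies the formulas and short symmetric derivations of the requirements.

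We derive $J_i=\bigwedge_{j\le i}\eta_j(\vec u_i)$ by induction on $i$. If $\eta_i$ is an axiom or is obtained by MP, then $J_i$ follows from $J_{i-1}$ and Step 2.

Otherwise, $\eta_i(\vec u_i)$ is the formula $\eta_j(\vec u_i^{\,k,c})$. Under $\neg\eta_i(\vec u_i)$ we have $\vec u_{i-1}=\vec u_i^{\,k,c}$. Then $(**)$ gives $\neg\eta_j(\vec u_{i-1})$, contradicting $J_{i-1}$. So $\eta_i(\vec u_i)$ is derived. It implies $\vec u_{i-1}=\vec u_i$, and $J_i$ follows from $J_{i-1}$ by $(**)$.

Finally, $J_s$ contains $\neg\Diamond(\neg\widehat{A_0}\land\vec x=\vec u_s)$. Lemma 5 gives $\neg\Diamond\neg\widehat{A_0}$, and hence $\widehat{A_0}$. ∎

### Theorem 3 (Equivalence)

*$\mathsf H$ simulates $G$.* Take a $G$-proof of a propositional formula $\tau(\vec y)$. Rename all its variables to fresh ones, obtaining a proof of $\tau(\vec x)$. Theorem 2 gives a short $\mathsf H$-proof of $\Diamond\Box\tau(\vec x)$, where $U$ assigns no variable of $\vec y$.

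By (F) and Inv, the variables $\vec y$ are rigid without any hypotheses. The argument for T0 proves $\Diamond(\vec x=\vec y)$. Hence $\Box\tau(\vec x)\to\Diamond\tau(\vec y)$. We obtain $\Diamond\Diamond\tau(\vec y)$, and then $\tau(\vec y)$ by rigidity.

*$G$ simulates $\mathsf H$.* By Proposition 1, it suffices to prove soundness in $U^1_2$. This theory has $\Sigma^{1,b}_1$ length induction, comprehension and ordinary induction for bounded formulas with set parameters, and the pigeonhole principle for functions coded by sets [5, 15].

Let the proof have $n$ variables, and identify valuations with the numbers below $N=2^n$. For a relation $Q$ on valuations, we first construct a set coding relations $Q_t$ such that

$$Q_0=\mathrm{Id},\qquad Q_{t+1}=Q_t\cup(Q\circ Q_t).$$

Here $\circ$ composes from left to right. A sequence for $t\le2^j$ extends to one for $t\le2^{j+1}$ by putting $Q_{2^j+t}=Q_t\circ Q_{2^j}$. The recurrence is preserved, since composition is associative and distributes over union. So $\Sigma^{1,b}_1$ length induction gives the sequence for $t\le2N$.

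Fix a valuation $W$, and let $X_t=\{V:(V,W)\in Q_t\}$. These sets increase with $t$, and once two consecutive ones are equal, all later ones are. If $X_N\ne X_{N+1}$, then $t\mapsto\min(X_{t+1}\setminus X_t)$ injects $N+1$ numbers into $N$, which is impossible.

Hence $Q_N=Q_{N+1}$. Together with an induction on $t$, this gives $Q_N=\mathrm{Id}\cup(Q\circ Q_N)$. Another induction on $t$ shows that every set closed under $Q$ is closed under $Q_N$.

Now list the formulas and programs occurring in the proof, constituents first. By $\Sigma^{1,b}_1$ length induction along this list, there is a set coding an interpretation of all of them that obeys the semantic clauses. For a starred program, the set includes the sequence above, and $Q_N$ is the interpretation.

The two properties of $Q_N$ validate A7 and Ind. The other axioms and rules follow directly from the semantic clauses. By induction, every line holds at every valuation. On propositional formulas the interpretation agrees with ordinary evaluation, so a propositional conclusion is a tautology. ∎

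### Theorems 4 and 5 (Speed-ups)

*Short derivations.* The formula $\neg(\mathit{Cl}(\vec p,\vec q)\land\mathit{Col})$ has polynomial-size Frege proofs. It follows from the pigeonhole principle [6] applied to the formulas $\bigvee_u(q_{iu}\land c_{uj})$.

Take witnesses $\vec w$ for $\beta_m$ and the variables $\vec q$, using Lemma 4. Let $\mathcal A$ consist of $a$, $b$ and the assignments ${\pm}r_j$, with their converses added for Theorem 5. The formulas $\vec w$ are rigid, and each conjunct of $\mathit{Cl}$ contains at most one edge variable, positively. Treating the conjuncts one at a time gives

$$\mathit{Cl}([a]\vec p,\vec w)\to[a]\mathit{Cl}(\vec p,\vec w).$$

Substitute $\vec w$ for $\vec q$ in the Frege proof and apply Nec. This gives $[a]\neg(\mathit{Cl}(\vec p,\vec w)\land\mathit{Col})$. Together these yield $\neg(\beta_m\land\vec q=\vec w)$. By Nec and Lemma 5 we get $\neg\Diamond\beta_m$, and so $\neg\beta_m$ has a short symmetric derivation.

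By Lemma 3, $\mathsf H^c$ has a short proof of $\neg\beta_m$, and $\mathsf H$ has a short proof of $\Diamond\Box\neg\beta_m$. The hypothesis $\langle b\rangle\beta_m$ gives $\Diamond\beta_m$, and then $\Box\Diamond\beta_m$ by Nec. This contradicts $\Diamond\Box\neg\beta_m$.

*Existence of the other derivations.* The formula $\neg\beta_m$ is valid in K, so it has a star-free proof. Nec gives $[b]\neg\beta_m$, which contradicts the hypothesis.

*Monotone circuits.* For a finite set $\Theta$ of formulas and a graph $X$, let $K_\Theta(X)$ be the closure of $\Theta\cup X$ under MP. Put $f_\Theta(X)=1$ iff $\neg\mathit{Col}\in K_\Theta(X)$.

Every member of $K_\Theta(X)$ is an edge variable or a subformula of a member of $\Theta$. If there are $N$ such candidates, the closure is reached after $N$ rounds, and each round takes $O(N)$ monotone gates. So $f_\Theta$ has a monotone circuit of size polynomial in $m$ and the size of $\Theta$. We use two observations.

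(i) *If every valuation has a type over it containing $\Theta$, then $f_\Theta$ rejects all $k$-colourable graphs.* Given such a graph $X$, choose a valuation describing $X$ and a colouring of it. The type over this valuation contains $\Theta$, $X$ and $\mathit{Col}$. It therefore contains $K_\Theta(X)$, but not $\neg\mathit{Col}$.

(ii) *Suppose that $V$ describes, through $\vec q$, a $(k+1)$-clique of $X$. A root over $V$ with $S_a=K_\Theta(X)$ contains $\beta_m$ iff $f_\Theta(X)=0$.* Indeed, by Lemma 2.1 the root contains $[a]p_{uv}$ for every edge of $X$, so it contains $\mathit{Cl}([a]\vec p,\vec q)$. It contains $\langle a\rangle\mathit{Col}$ iff $\neg\mathit{Col}\notin S_a$.

*Lower bound in Theorem 5.* Let $P$ be an $\mathsf H$-proof of $\neg\beta_m$, and put $\Theta=\Delta_P$. Every $\mathrm{Th}(V)$ contains $\Theta$, so (i) applies.

Let $X$ have a $(k+1)$-clique, described by $V$. Take $S_a=K_\Theta(X)$, $S_b=\mathrm{Th}(V)$, and $S_\alpha=\mathrm{Th}(V^\alpha)$ for assignments. By Lemma 2.3 the root contains $\neg\beta_m$. So $f_\Theta(X)=1$ by (ii). Proposition 2 gives the bound.

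*Lower bound in Theorem 4.* By Lemma 1, it suffices to consider a normal derivation $\theta_1,\dots,\theta_s$ of $\bot$ from $\langle b\rangle\beta_m$. Put $\Theta_i=\{\theta_1,\dots,\theta_i\}$. Suppose that the circuits for all the $f_{\Theta_i}$ are smaller than the bound of Proposition 2. We prove both of the following by induction on $i$:

- $I(i)$: over every valuation there is a type containing $\Theta_i$;
- $I'(i)$: some type contains $\Theta_i$ and $\beta_m$.

The statement $I(0)$ is trivial. For $I'(0)$, let $\vec q$ describe $k+1$ distinct vertices. Choose the type to contain every $[a]p_{uv}$ and to omit $[a]\neg\mathit{Col}$.

Assume $I(i)$ and $I'(i)$, with $i<s$. Given a valuation $V$ and a graph $X$, let $R_{V,X}$ be the root with

$$S_a=K_{\Theta_i}(X),\qquad S_b=K_{\Theta_i}(\emptyset),$$

and, for each assignment $\alpha$, a type $S_\alpha$ over $V^\alpha$ provided by $I(i)$.

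The type provided by $I'(i)$ contains $S_b$ and $\beta_m$. Hence $\neg\beta_m\notin S_b$, and $R_{V,X}$ contains the hypothesis $\langle b\rangle\beta_m$. By Lemma 2.2, $R_{V,X}$ contains $\Theta_{i+1}$. As $V$ was arbitrary, $I(i+1)$ holds.

By $I(i)$ and (i), the function $f_{\Theta_i}$ rejects all $k$-colourable graphs. Its circuit is too small to separate them from the graphs with a $(k+1)$-clique, so it also rejects some graph $X$ with such a clique. Let $V$ describe that clique. By (ii), $R_{V,X}$ contains $\beta_m$. So $I'(i+1)$ holds.

But $I(s)$ is false, since no type contains $\bot$. Hence some $f_{\Theta_i}$ has a circuit that meets the bound of Proposition 2, and the derivation has size $2^{\Omega(m^{1/4})}$. ∎

### Corollary 2

Read the assignments ${\pm}r_j$ in the preceding proof as further abstract programs. Let $\Gamma'_m$ consist of their frame formulas, over the variables of $\beta_m$ and $\vec r$. Put $\Gamma_m=\Gamma'_m\cup\{\langle b\rangle\beta_m\}$ and $\varphi_m=\neg\beta_m$.

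The short derivations above use A1 and A2 only through $\Gamma'_m$. They are therefore derivations in PDL and in PDL with converse, respectively. Derivations in K exist because $\neg\beta_m$ is valid in K.

Conversely, take a derivation in K or in PDL from these hypotheses. Read the programs ${\pm}r_j$ as assignments again, and replace any further abstract program other than $a$ and $b$ by $a$. Add short star-free proofs of the frame formulas. The result is a star-free derivation from $\langle b\rangle\beta_m$ in the first case, and an $\mathsf H$-proof of $\neg\beta_m$ in the second. Theorems 4 and 5 give the bounds. ∎

### Theorem 6 (Irrelevant Assignments)

Apply the right quantifier rule to $A\Rightarrow A$ and to $\neg A\Rightarrow\neg A$. This leads to a short $G$-proof of $B_A$, and Theorem 2 gives a short $\mathsf H^c$-proof of $\widehat{B_A}$.

Let $P$ be an $\mathsf H$-proof of $\widehat{B_A}$, and let $T$ be any type over $\{p\}$ that contains $\Delta_P$. We claim that $\widehat A\in T$ iff $A$ is true.

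Take $V=\emptyset$, $S_{+p}=T$, and $S_\alpha=\mathrm{Th}(V^\alpha)$ for all other $\alpha$. Let $R$ be the root. The formula $\widehat A$ is a Boolean combination of $\top$ and of formulas $[{+}x\cup{-}x]\psi$ with $x\ne p$. By Lemma 2.1, $R$ evaluates these correctly. So $\widehat A\in R$ iff $A$ is true.

By Lemma 2.3, $R$ contains $\widehat{B_A}$. If $A$ is true, then $[{+}p]\widehat A\in R$, so $\widehat A\in T$. If $A$ is false, then $[{+}p]\neg\widehat A\in R$, so $\widehat A\notin T$. This proves the claim.

At least one such type exists, namely $\mathrm{Th}(\{p\})$. Suppose now that the formulas $\widehat{B_A}$ have polynomial-size $\mathsf H$-proofs. Given $A$, guess such a proof $P$ and check it. Then guess which subformulas $[\pi]\psi$ of $\Delta_P\cup\{\widehat A\}$ belong to a type over $\{p\}$. Accept if this type contains $\Delta_P$ and $\widehat A$.

By the claim, this nondeterministic polynomial-time algorithm accepts exactly the true closed QBFs. That problem is PSPACE-complete [21], so NP = PSPACE. ∎
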